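# Learnable Classes with Prescribed Splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier splits a class of languages into two halves, whose difficulty can be compared by the reducibilities of intrinsic complexity. The degrees of the halves which are strictly easier than the class form a partial order, and the splittings define a symmetric relation on it. We show that every countable partial order with a least element, together with any symmetric relation which relates that element to itself, is realised exactly by a BC-learnable class. A single class does this for weak, strong and very strong reducibility. We also determine which finite partial orders with a least element arise from the incomplete halves of a complete class. In contrast, the halves of an explanatorily or vacillatorily learnable class never have a minimal degree.

**Keywords:** inductive inference, splittings, intrinsic complexity, behaviourally correct learning.

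## 1 Introduction

In the model of Gold [5], a learner reads an enumeration of an unknown language and tries to arrive at a program for it. Intrinsic complexity [3, 6, 7] compares such learning tasks by translating data in one direction and hypotheses in the other. Following the work of Sacks [13] and Ladner [9] on splittings of recursively enumerable (r.e.) sets, Jain and Stephan [8] asked what the splittings of a learnable class can look like. Their question can be put as follows.

**Question 1.** *Which partial orders are formed by the degrees of the halves of a learnable class, and which pairs of these degrees occur together in a splitting?*

Earlier results concern particular patterns. Jain and Stephan [8] showed that complete classes for explanatory learning split into two complete halves, and that infinite r.e. explanatorily learnable classes split into incomparable halves. For behaviourally correct learning, they showed that one half of every splitting of a complete class is complete. Li and Stephan [10] constructed behaviourally correctly learnable classes which are *symmetric*, meaning that they have halves and all halves are equivalent to the class. They also proved that no explanatorily learnable class is symmetric.

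Jain and Sharma [7] embedded all finite acyclic graphs into the reducibility structure. An embedding controls only the classes which it names, whereas Question 1 requires control over every classifier.

We use the following notions.

- A *language* is an r.e. subset of $\mathbb N$, and $W_e$ is the language with index $e$. A *text* for $L$ is an infinite sequence which lists exactly the members of $L$, possibly with pauses. A finite sequence is *over* $L$ if all its entries other than pauses belong to $L$.
- A *learner* is a recursive function from finite sequences to indices. It learns a class *behaviourally correctly* (BC) if, on every text for a member $L$, almost all of its outputs are indices for $L$. It learns *vacillatorily* [2] if it also uses only finitely many indices on each such text, and *explanatorily* (EX) if its outputs also converge.
- A *classifier* is a recursive function from finite sequences to $\{0,1\}$. It *accepts* $L$ if it converges to $1$ on every text for $L$, and *rejects* $L$ if it converges to $0$ on every such text. It *classifies* a class if it accepts or rejects each member.
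- A sequence $\sigma$ over $L$ *stabilises* a function $G$ on $L$ if $G(\sigma\tau)=G(\sigma)$ for all $\tau$ over $L$. If $G$ converges on every text for $L$, then such a sequence exists [1].
- An *operator* $\Delta$ is a general recursive operator from texts to texts. We write $\Delta[\sigma]$ for the finite set of numbers which it has output after reading $\sigma$, and $\Delta[T]$ for the set listed by $\Delta(T)$. Up to delays in the output, the operators have an effective list $\Delta_0,\Delta_1,\ldots$ [10].

**Definition 2** ([6, 10]). Let an operator $\Gamma$ send texts for members of $\mathcal A$ to texts for members of $\mathcal B$. Suppose that there is an operator $\Theta$ which, for each text $T$ for each $L\in\mathcal A$, turns every sequence converging to an index for $\Gamma[T]$ into a sequence converging to an index for $L$. Then $\mathcal A\leqslant_{weak}\mathcal B$. If in addition $\Gamma[T]$ depends only on $L$, then $\mathcal A\leqslant_{strong}\mathcal B$. If, further, a recursive function $f$ satisfies $W_{f(e)}=L$ whenever $W_e=\Gamma[T]$, then $\mathcal A\leqslant_{vs}\mathcal B$.

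Throughout, $r$ denotes one of these three reducibilities. A BC-learnable class is *$r$-complete* if every BC-learnable class is $r$-reducible to it.

An operator $\Delta$ *embeds* $\mathcal A$ into $\mathcal B$ if $\Delta[T]\in\mathcal B$ for all texts $T$ for members of $\mathcal A$, and texts for distinct members give distinct sets. The operator $\Gamma$ of any weak reduction is an embedding, since $\Theta$ recovers $L$ from an index for $\Gamma[T]$.

**Definition 3.** If $C$ classifies $\mathcal L$, the class $\mathcal L_C$ of accepted members is a *piece* of $\mathcal L$. A *splitting* is a pair of complementary infinite pieces, which are called *halves*.

The pieces form a countable Boolean algebra, and a piece of a piece is again a piece.

**Definition 4.** The *$r$-spectrum* of $\mathcal L$ is the structure $(P,\leq,R)$ in which $(P,\leq)$ is the partial order of the $r$-degrees of halves, and $(p,q)\in R$ iff some splitting has halves of degrees $p$ and $q$. The *proper $r$-spectrum* is its restriction to the degrees strictly below that of $\mathcal L$.

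The main result is Theorem 9. By its Corollary 12, the proper spectrum is completely arbitrary among BC-learnable classes which split into two halves of least degree. Proposition 13 shows that this last condition cannot simply be dropped. Theorem 14 treats complete classes. Theorem 15 shows that none of the spectra in Theorem 9 occurs for vacillatory learning.

## 2 Reductions Hidden from Classifiers

This section introduces one BC-learnable class $\mathcal U$, of which the classes of Theorem 9 will be subclasses. Lemma 5 shows that information can be added to a language without a given classifier noticing. Lemma 8 provides very strong reductions which use this.

Identify $\mathbb N$ recursively with the set $\mathbb N^*$ of words whose letters are natural numbers. Fix a hypersimple set $S$ [12] which contains none of $0,1,2,3,4$. Thus $S$ is r.e. and coinfinite, and no recursive function $h$ satisfies $\{N,\ldots,h(N)\}\not\subseteq S$ for all $N$.

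A word is *void* if it has a letter in $S$. Let $V$ be the set of void words, and let $B_N$ be the set of words having a letter $\geq N$. The next lemma adapts the locking argument in the proof of [10, Theorem 9].

**Lemma 5.** *Let $L\supseteq V$ be a language and let $\sigma$ stabilise a classifier $G$ on $L$. For all large $N$, the sequence $\sigma$ stabilises $G$ on every $L'$ with $L\subseteq L'\subseteq L\cup B_N$.*

*Proof.* Otherwise, for each $N$, an effective search finds a sequence $\tau$ over $L\cup B_N$ with $G(\sigma\tau)\neq G(\sigma)$. Let $h(N)$ be the largest letter occurring in $\tau$. Some word in $\tau$ lies in $B_N\setminus L$. This word is not void, so it has a letter in $\{N,\ldots,h(N)\}\setminus S$. This contradicts the choice of $S$. □

For a finite set $D$ of non-void words, put

$$\langle D\rangle=V\cup\{uu':u\in D,\ u'\in\mathbb N^*\}. \tag{1}$$

Let $\mathcal U$ consist of all these languages. It is a variant of the familiar class of finite extensions of an r.e. set [11]. It is BC-learned by conjecturing $V$ together with all extensions of the words seen so far.

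The *basis* of $X\in\mathcal U$ is the finite set of prefix-minimal non-void words in $X$. Two members of $\mathcal U$ whose bases lie in $A^*$, for a set $A$ of letters, are equal if they agree on $A^*$.

**Definition 6.** The elements $(j,v)$ of $I=\{0,1,2,3\}\times\mathbb N$ are *regions*, and $j$ is the *colour* of $(j,v)$. Put

$$Z_{0,v}=\langle 00,\ 01^v0\rangle,\qquad Z_{j,v}=\langle 0,\ j1^v0\rangle\quad(j=1,2,3). \tag{2}$$

A non-void word is *keyed* if its first letter is at most $4$ and it has a second letter greater than $4$. A language $Z_{j,v}\cup\langle D\rangle$, where $D$ is a finite set of keyed words, is *marked*, with region $(j,v)$ and colour $j$. It is *plain* if $D$ can be chosen so that all its words begin with $j$. A *frame* is a tuple $(Y_0,Y_1,Y_2,Y_3)$ in which $Y_j$ is plain and has colour $j$.

The region of a marked language is unique and can be found in the limit from any text. If a word $j1^v0$ with $1\leq j\leq3$ appears, the region is $(j,v)$. Otherwise it is $(0,v)$ for the largest $v$ such that $01^v0$ appears.

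The basis of a marked language contains a word of length at least two. The only shorter word it can contain is $0$, and it does so iff the colour is not $0$. Every marked language contains $Z_{0,0}$. In every frame, $Y_0\subseteq Y_j$ for all $j$.

**Definition 7.** A *map* $g$ on marked languages is one of the following.

- A *collapse* has a marked language $Y$ as its target. It is given by $\hat g(u)=4du$ and $g(X)=Y\cup\hat g(X)$.
- A *shift* has the members of a frame $(Y_0,\ldots,Y_3)$ as its targets. It is given by $\hat g(au)=adu$, where $a$ is a letter, and by $g(X)=Y_j\cup\hat g(X)$, where $j$ is the colour of $X$.

In both cases the *key* $d$ is a letter outside $S$ which exceeds $4$ and all letters in the bases of the targets.

**Lemma 8.** *Let $g$ be a map with key $d$, let $X$ be marked, and let $Y$ be the target used for $X$.*

*(a) The language $g(X)$ is marked with the region of $Y$, and $Y\subseteq g(X)\subseteq Y\cup B_d$. A shift sends plain languages to plain languages.*

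*(b) Each basis word of $g(X)$ is a basis word of $Y$ or equals $\hat g(u)$ for a basis word $u$ of $X$. If $u\neq0$ is a basis word of $X$, then $\hat g(u)$ is a basis word of $g(X)$.*

*(c) Every class $\mathcal A$ of marked languages satisfies $\mathcal A\leqslant_{vs}\{g(X):X\in\mathcal A\}$.*

*Proof.* On nonempty words, $\hat g$ is injective, and it preserves and reflects voidness. It maps the extensions of $u$ onto those of $\hat g(u)$. Hence $g(X)=Y\cup\langle\hat g(D)\rangle$, where $D$ is the basis of $X$. The words in $\hat g(D)$ are keyed and contain $d$. A shift preserves first letters, and its word $\hat g(0)=0d$ already lies in $Y$ when $0\in D$. This gives (a) and the first assertion of (b).

Suppose that $\hat g(u)$ is non-void and lies in $Y$. Some basis word of $Y$ is a prefix of it. That word does not contain $d$, so it has length at most one and must be $0$. Then $g$ is a shift and the colour of $X$ is not $0$. Thus

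$$\hat g(u)\in Y\setminus V\ \Longrightarrow\ u\text{ begins with }0\text{ and }0\in X. \tag{3}$$

Let $u\neq0$ be a basis word of $X$. By (3), no prefix of $\hat g(u)$ lies in $Y$. By the minimality of $u$, no proper prefix of $\hat g(u)$ lies in $\hat g(X)$. This completes (b).

By (3) and injectivity, $X$ is the set of nonempty words $u$ with $\hat g(u)\in g(X)$. So an index for $X$ can be computed from any index for $g(X)$. To translate a text, apply $\hat g$ to its words and also enumerate the target. For a shift, enumerate $Y_0$, and also enumerate $Y_j$ once a word $j1^v0$ with $1\leq j\leq3$ appears. This is correct because $Y_0\subseteq Y_j$. □

## 3 BC-Learnable Classes with Prescribed Splittings

We now state the main result. Its proof uses Lemma 10, which codes the desired spectrum into sets of regions, and Lemma 11, which prevents unwanted reductions. Consequences for proper spectra and complete classes follow the proof. Countable sets may be finite.

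**Theorem 9.** *Let $(P,\leq)$ be a countable partial order with least element $\bot$ and greatest element $\top$. Let $R$ be a symmetric relation on $P$ which contains $(\bot,\bot)$ and all pairs $(p,\top)$. Then there is a BC-learnable class $\mathcal L$ whose weak, strong and very strong spectra are all isomorphic to $(P,\leq,R)$. Either one of the following can be required in addition:*

*(a) $\mathcal L$ is very strongly equivalent to its halves of degree $\top$;*

*(b) $\mathcal L$ is not weakly reducible to any of its halves.*

The symmetric classes of [10] and the question at the end of that paper correspond to the one-element order, in cases (a) and (b) respectively.

A *transversal* is a set of four regions, one of each colour.

**Lemma 10.** *There is a monotone function $\lambda$ from the subsets of $I$ to $P$ such that:*

*(i) if $\lambda(M)\neq\bot$, then $M$ contains a transversal $H$ with $\lambda(H)=\lambda(M)$;*

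*(ii) if $M\cup M'=I$, then $(\lambda(M),\lambda(M'))\in R$;*

*(iii) each pair in $R$ equals $(\lambda(M),\lambda(I\setminus M))$ for some infinite, coinfinite, recursive $M$.*

*Proof.* List $R$ as $(p_0,p_1),(p_2,p_3),\ldots$, allowing repetitions. Let $v\mapsto\bar v$ exchange $2m$ and $2m+1$ for each $m$. Put

$$H_v=\{0,1,2,3\}\times\{v\},\qquad M_v=H_v\cup\{(j,u)\in I:u\notin\{v,\bar v\},\ j+v\text{ even}\}. \tag{4}$$

Then $M_{\bar v}=I\setminus M_v$. Call a transversal *spoiled* if, for some $v$, it consists of three members of $H_v$ and one region outside $M_v$.

For $u\neq v$, the set $M_v$ has at most two members of $H_u$. So $M_v$ contains no spoiled transversal and no $H_u$ with $u\neq v$. Moreover, a set which contains $H_v$ and no spoiled transversal is a subset of $M_v$. The following is therefore well defined:

$$\lambda(M)=\begin{cases}\top&\text{if $M$ contains a spoiled transversal;}\\ p_v&\text{if it does not and }H_v\subseteq M;\\ \bot&\text{otherwise.}\end{cases} \tag{5}$$

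This function is monotone, and $\lambda(H_v)=\lambda(M_v)=p_v$. Statements (i) and (iii) follow.

For (ii), we may assume that neither set contains a spoiled transversal, since $R$ contains all pairs involving $\top$. If $H_v\subseteq M$, then $M\subseteq M_v$, so $H_{\bar v}\subseteq M'$ and the pair is $(p_v,p_{\bar v})$. The case $H_v\subseteq M'$ is symmetric. In the remaining case the pair is $(\bot,\bot)$. □

The class $\mathcal L$ is built in stages, and the construction need not be effective. A stage consists of a class $\mathcal M$ of marked languages, finitely many maps with distinct keys, and finitely many *forbidden* sets.

Each map comes with a classifier, its *guard*. The map is *active* if its guard classifies $\mathcal M$. It *applies* to $X$ if its guard accepts $X$. A *composition* is a finite, possibly empty, sequence $w=g_m\circ\cdots\circ g_1$ of maps. It applies to $X$ if each of its maps applies to the language which that map receives. We write $\hat w=\hat g_m\circ\cdots\circ\hat g_1$.

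The *used* letters are $0,\ldots,4$, the keys, and the letters in the bases of the targets and of the members of $\mathcal M$. Every stage will satisfy the following.

- **(I1)** Only finitely many letters are used, and $\mathcal M$ contains no forbidden set.
- **(I2)** If an active map $g$ applies to $X\in\mathcal M$, then $g(X)\in\mathcal M$.
- **(I3)** Each basis word of a target or of a member of $\mathcal M$ has a letter which is neither $4$ nor a key.

A letter is *fresh* if it lies outside $S$ and exceeds all used letters and all letters in the bases of those forbidden sets which belong to $\mathcal U$. We start with $\mathcal M=\{Z_{j,v}:(j,v)\in I\}$, with no maps and no forbidden sets. Three moves are permitted.

- **(M1)** Forbid a set outside $\mathcal M$.
- **(M2)** Add a guarded map with a fresh key, whose targets are plain or belong to $\mathcal M$.
- **(M3)** For a fresh $n$, add finitely many languages $X\cup\langle an\rangle$ to $\mathcal M$. Here $X$ is plain or belongs to $\mathcal M$, the letters in its basis are below $n$, and $a\leq4$ is a letter with $an\notin X$.

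After (M2) or (M3), close the class under the previously active maps and the new map, if any, wherever they apply.

These moves preserve the invariants. By (I2), each new member is obtained by using the new map or by starting from a language added in (M3). By Lemma 8(b), it has the fresh letter in its basis, so it is not forbidden. The same lemma gives (I3) and the finiteness in (I1). An inactive map never becomes active again, so (I2) persists.

Let $\mathcal L$ be the union of the classes $\mathcal M$. It contains no forbidden set. If the guard of a map $g$ classifies $\mathcal L$ and accepts $X\in\mathcal L$, then $g(X)\in\mathcal L$.

The next lemma shows that any operator can be defeated, unless a single composition of maps does its work on a given finite family with a least member.

**Lemma 11.** *Suppose that $C$ and $C'$ classify the current class $\mathcal M$. Let $X_0,\ldots,X_k\in\mathcal M_C$ be distinct, with $X_0\subseteq X_i$ for all $i$. Suppose that no composition of active maps applies to all $X_i$ and sends them all into $\mathcal M_{C'}$.*

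*Then, for any operator $\Delta$, at most two moves ensure the following, however the construction continues: if $C$ and $C'$ classify $\mathcal L$, then $\Delta$ does not embed $\mathcal L_C$ into $\mathcal L_{C'}$.*

*Proof.* All compositions in this proof consist of maps which are active at the given stage. Let $A$ be the set of letters used at that stage.

If $\Delta[T]\notin\mathcal M$ for some text $T$ for $X_0$, it suffices to forbid this set. So assume that there is no such text.

There are $Y\in\mathcal M$ and $\sigma$ over $X_0$ such that every extension of $\sigma$ over $X_0$ begins a text $T$ for $X_0$ with $\Delta[T]=Y$. Otherwise we could build a text for $X_0$ by alternately appending its next element and an extension which excludes the next member of the countable class $\mathcal M$ as the output. This would contradict our assumption.

In particular, $\Delta[\sigma\tau]\subseteq Y$ for all $\tau$ over $X_0$. Lengthen $\sigma$ so that $\Delta[\sigma]$ contains the basis of $Y$. Let $\ell$ be the greatest length of a word in that basis.

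The set $A^*\setminus Y$ is recursive, because no word in $A^*$ is void. Define a classifier $E$ by $E(\rho)=1$ iff $\Delta[\rho]$ meets $A^*\setminus Y$. Then $\sigma$ stabilises $E$ on $X_0$, with value $0$.

Call a pair $(G,X)$ *relevant* if $G$ is $C$, $C'$ or the guard of an active map, and $X$ is a member of $\mathcal M$ of the form $w(X_i)$ with $w$ of length at most $\ell$. There are finitely many relevant pairs, and each has a stabilising sequence. By Lemma 5, choose a fresh $n$ so large that $\sigma$ stabilises $E$ on $X_0\cup B_n$ and the following holds.

> (∗) If $(G,X)$ is relevant, $X\subseteq X'\subseteq X\cup B_n$, and $G$ accepts or rejects $X'$, then $G$ gives the same verdict on $X$ and $X'$.

Use (M3) to add the distinct languages $X_i^+=X_i\cup\langle4n\rangle$, and call the resulting class $\mathcal M^+$. If $\Delta$ sends some text for some $X_i^+$ to a set outside $\mathcal M^+$, forbid one such set. These are the two moves.

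Each member of $\mathcal M^+\setminus\mathcal M$ is $w(X_i^+)$ for some $i$ and some $w$ which applies to $X_i^+$. Adding a keyed word does not change the colour, so induction on $w$ gives

$$w(X_i^+)=w(X_i)\cup\langle\hat w(4n)\rangle. \tag{6}$$

The basis of $w(X_i)$ lies in $A^*$. The word $\hat w(4n)$ consists of $4$'s and keys, followed by $n$. Its keys list the maps of $w$ in order, so it determines $w$. We claim:

> (∗∗) A member of $\mathcal M^+$ which contains $\hat w(4n)$ equals $w(X_i^+)$ for some $i$ such that $w$ applies to $X_i^+$.

Indeed, by (I3) no proper prefix of $\hat w(4n)$ is in the basis of this member, so $\hat w(4n)$ itself is. As $n\notin A$, the member is outside $\mathcal M$. It therefore equals $w'(X_i^+)$ for some $w'$ which applies to $X_i^+$. By (6), $\hat w(4n)=\hat w'(4n)$, and hence $w=w'$.

Now suppose that $C$ and $C'$ classify $\mathcal L$ and that $\Delta$ embeds $\mathcal L_C$ into $\mathcal L_{C'}$. By (∗), all $X_i^+$ belong to $\mathcal L_C$. Thus nothing was forbidden in the second move, and all their texts are sent into $\mathcal M^+$.

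Take a text $T$ for $X_0^+$ which extends $\sigma$, and put $Y'=\Delta[T]$. The language $Y'$ contains the basis of $Y$. Since $E$ keeps the value $0$ on $T$, it avoids $A^*\setminus Y$. So $Y'$ and $Y$ agree on $A^*$. They are distinct, because some text for $X_0$ is sent to $Y$ and $\Delta$ is an embedding.

It follows that $Y'\notin\mathcal M$, and so $Y'=w(X_{i_0}^+)$ for some $w$ and $i_0$. By (6), $w(X_{i_0})$ agrees with $Y$ on $A^*$, and hence equals $Y$. By Lemma 8(b), $w(X_{i_0})$ has a basis word longer than the length of $w$. Thus $w$ has length at most $\ell$.

Choose a prefix $\rho$ of $T$ with $\hat w(4n)\in\Delta[\rho]$. Since $X_0^+\subseteq X_i^+$, this prefix extends to a text for each $X_i^+$. The translations of these texts are $k+1$ distinct members of $\mathcal M^+$ which contain $\hat w(4n)$. By (∗∗), they exhaust the $k+1$ possibilities. Therefore $w$ applies to every $X_i^+$, and $C'$ accepts every $w(X_i^+)$.

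Finally, fix $i$ and follow the maps of $w$ in order. Suppose that an initial part $w'$ applies to $X_i$. Then $w'(X_i)\in\mathcal M$ by (I2). The next guard accepts $w'(X_i^+)$, so it accepts $w'(X_i)$ by (6) and (∗). By induction, $w$ applies to $X_i$. One more use of (∗) shows that $C'$ accepts $w(X_i)$. As $i$ was arbitrary, this contradicts the hypothesis. □

*Proof of Theorem 9.* The *shadow* of a classifier $C$ is the set of regions of those plain languages on which $C$ has a stabilising sequence with value $1$. All plain languages are considered here, so the shadow does not depend on the construction. It contains the region of every plain language which $C$ accepts.

Let $|C|\in P$ be the value of $\lambda$ on the shadow of $C$. For a frame $F$, let $|F|$ be the value of $\lambda$ on its four regions. If $|C|\neq\bot$, then Lemma 10(i) gives a frame $F$ with $|F|=|C|$ such that $C$ has a stabilising sequence with value $1$ on each member of $F$. Call such a frame a *witness* for $C$.

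In case (a), every classifier is *allowed*. In case (b), a classifier is allowed once it rejects a member of the current class. Visit each of the following countably many tasks infinitely often.

1. For a classifier $C$ with $|C|=\bot$ and a marked language $Y$: if $C$ is allowed and $Y\in\mathcal M$, add a collapse with guard $C$ and target $Y$.
2. For a classifier $C$ and a frame $F$ with $|C|\leq|F|$: if $C$ is allowed, add a shift with guard $C$ and target frame $F$.
3. For classifiers $C,C'$ with $|C|\not\leq|C'|$ and an operator $\Delta$: defeat $\Delta$ as described below.
4. In case (b) only, for a classifier $C'$ and an operator $\Delta$: if $C'$ classifies $\mathcal M$ and rejects a member, defeat $\Delta$ as described below.

For task 3, note that $|C|\neq\bot$, and choose a witness $(Y_0,\ldots,Y_3)$ for $C$. Use (M3) to add $X_j=Y_j\cup\langle jn\rangle$ for $j\leq3$, with $n$ so large that Lemma 5 applies to the four stabilising sequences. The $X_j$ form a frame of value $|C|$. If $C$ or $C'$ fails to classify the resulting class, nothing more is needed. Otherwise $C$ accepts all $X_j$, and we check the remaining hypothesis of Lemma 11.

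Suppose that a map with guard $G$ applies to all members of a frame of value at least $|C|$. Their regions lie in the shadow of $G$, so $|G|\geq|C|>\bot$. The map is therefore a shift, and its target frame has value at least $|G|$. By Lemma 8(a), the four images again form a frame of value at least $|C|$.

By induction, any composition which applies to all $X_j$ produces such a frame. If $C'$ accepted its four members, we would have $|C'|\geq|C|$, which is false. So Lemma 11 applies, and we make its moves.

For task 4, let $C$ be constantly $1$. Form a finite family from $X_0=Z_{0,0}$, a member of $\mathcal M$ rejected by $C'$, and, for each active map, a member rejected by its guard. No nonempty composition of active maps applies to the whole family. The empty composition does not send it into $\mathcal M_{C'}$. So Lemma 11 applies again, and we make its moves.

The resulting class $\mathcal L$ is BC-learnable because $\mathcal L\subseteq\mathcal U$. Let $C$ and $C'$ classify $\mathcal L$, with $\mathcal L_{C'}\neq\emptyset$. In case (b), assume also that $\mathcal L_C\neq\mathcal L$. We show that for each $r$,

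$$\mathcal L_C\leqslant_r\mathcal L_{C'}\iff|C|\leq|C'|. \tag{7}$$

If $|C|\not\leq|C'|$, task 3 excludes every embedding. So suppose that $|C|\leq|C'|$. The classifier $C$ is allowed from some stage on.

If $|C|=\bot$, choose $Y\in\mathcal L_{C'}$. Task 1 supplies collapses with guard $C$, target $Y$ and arbitrarily large keys. If $|C|\neq\bot$, choose a witness $F$ for $C'$. Task 2 supplies shifts with guard $C$, target frame $F$ and arbitrarily large keys.

In either case, such a map $g$ sends $\mathcal L_C$ into $\mathcal L$, and $C'$ has a stabilising sequence with value $1$ on each target. If the key is large enough, Lemmas 5 and 8(a) show that $C'$ converges to $1$ on some text for each image. Since $C'$ classifies $\mathcal L$, all images lie in $\mathcal L_{C'}$. Lemma 8(c) now gives $\mathcal L_C\leqslant_{vs}\mathcal L_{C'}$, which proves (7).

It remains to identify the splittings. If $C$ classifies $\mathcal L$, then the shadows of $C$ and $1-C$ cover $I$, because every $Z_{j,v}$ belongs to $\mathcal L$. So $(|C|,|1-C|)\in R$ by Lemma 10(ii).

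Conversely, given a pair in $R$, take $M$ from Lemma 10(iii). Let $C$ find the region of a marked language in the limit and test whether it lies in $M$. The shadows of $C$ and $1-C$ are $M$ and $I\setminus M$. Both pieces contain infinitely many $Z_{j,v}$, so they form a splitting with the given pair of values.

Every $p\in P$ occurs in a pair in $R$. By (7), the assignment $\mathcal L_C\mapsto|C|$ therefore induces the required isomorphism. In case (a), the constant classifier $1$ has value $\lambda(I)=\top$, so (7) gives the additional assertion. In case (b), task 4 gives it. □

**Corollary 12.** *Let $(P,\leq)$ be any countable partial order with a least element $\bot$, and let $R$ be any symmetric relation on $P$ with $(\bot,\bot)\in R$. Then there is a BC-learnable class whose proper spectrum is isomorphic to $(P,\leq,R)$ for all three reducibilities.*

*Proof.* Add a new greatest element, relate it to every element including itself, and apply Theorem 9(a). □

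Every proper spectrum is a countable partial order with a symmetric relation. So Corollary 12 characterises the proper spectra of BC-learnable classes in which a least degree exists and is related to itself.

For example, take $P$ to consist of $\bot$ and an antichain above it. Then the splittings into halves of intermediate degree form any prescribed countable graph. One can equally prescribe any countable lattice with a least element, or the nonnegative rationals, as the degrees of the strictly easier halves.

Some hypothesis on $(P,\leq,R)$ is needed, even without learnability.

**Proposition 13.** *The proper strong or very strong spectrum of a class is never a three-element antichain.*

*Proof.* Suppose that halves $\mathcal A,\mathcal B,\mathcal C$ of $\mathcal L$ represent the three degrees. It suffices to find an infinite piece of $\mathcal C$ which is reducible to $\mathcal A$ or to $\mathcal B$. Its degree would lie below two members of the antichain.

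This is immediate if $\mathcal C\cap(\mathcal A\cup\mathcal B)$ is infinite. Otherwise $\mathcal A\cup\mathcal B$ is a half above two of the three degrees, so it is equivalent to $\mathcal L$. Let $\Gamma$ reduce $\mathcal C$ to it. Applying the classifier for $\mathcal A$ to the output of $\Gamma$ divides $\mathcal C$ into two pieces, reducible to $\mathcal A$ and to $\mathcal B$ respectively. One of them is infinite. □

**Theorem 14.** *For every countable partial order $P$ with a least and a greatest element, there is a $vs$-complete class such that, for each $r$, the $r$-degrees of its $r$-incomplete halves form a copy of $P$. A finite partial order with a least element arises from the $r$-incomplete halves of an $r$-complete class iff it has a greatest element.*

*Proof.* There is a $vs$-complete class $\mathcal H$ [10, Theorem 8]. Following the idea of [10, Theorem 9], let $\mathcal J$ consist of the languages

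$$V\cup\{d0^x:d\in D,\ x\in H_d\}, \tag{8}$$

where $D$ is a finite set of letters outside $S$ and each $H_d$ belongs to $\mathcal H$. To BC-learn $\mathcal J$, run a learner for $\mathcal H$ separately for each $d$ such that some word $d0^x$ has appeared. Conjecture the union of $V$ and the recoded conjectures. The letters $d\in S$ contribute only void words.

For $J\in\mathcal J$ and large $d\notin S$, the assignment $H\mapsto J\cup\{d0^x:x\in H\}$ is a very strong reduction of $\mathcal H$ to $\mathcal J$. Its values lie between $J$ and $J\cup B_d$. Suppose that $\sigma$ stabilises a classifier $G$ on some member of $\mathcal J$. By Lemma 5, the members on which $\sigma$ stabilises $G$ then form a $vs$-complete class $\mathcal J_\sigma$. In particular, every nonempty piece of $\mathcal J$ is $vs$-complete.

We next recover, for each $r$, the fact from [8] that one of two complementary pieces of an $r$-complete class is $r$-complete. Let $\Gamma$ reduce $\mathcal J$ to the class, and let $G$ apply the classifier of the two pieces to the output of $\Gamma$. Since $G$ converges on every text for $V\in\mathcal J$, it has a stabilising sequence $\sigma$ on $V$. The operator $T\mapsto\Gamma(\sigma T)$ reduces $\mathcal J_\sigma$ to the piece indicated by $G(\sigma)$.

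Suppose that $P$ has at least two elements, and take $\mathcal L$ from Theorem 9(a) with $R=P\times P$. By (7), the degrees of its infinite pieces form a copy of $P$. It splits into two strictly easier halves, so it is not weakly complete. If $P$ has one element, let $\mathcal L$ instead be a half of degree $\bot$ of the class obtained for a two-element order. In both cases put

$$\mathcal K=\{\{0\}\oplus L:L\in\mathcal L\}\cup\{\{1\}\oplus J:J\in\mathcal J\}, \tag{9}$$

where $\oplus$ is the recursive join. This class is BC-learnable and $vs$-complete. A half which meets the copy of $\mathcal J$ is complete. The other halves are exactly the copies of the infinite pieces of $\mathcal L$. This proves the first assertion.

Finally, the union of two incomplete halves of a complete class is incomplete, by the fact above. Its complement is then complete and hence infinite. So the union is an incomplete half. The degrees of incomplete halves are therefore directed upwards, and a finite nonempty order of this kind has a greatest element. □

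## 4 Vacillatorily Learnable Classes

Theorem 9 depends on the freedom of a BC-learner to use infinitely many indices. This section shows that without it the spectrum has no minimal element. The proof extends the orbit argument of [10, Theorem 13] from EX to vacillatory learning. As usual, $K$ denotes the halting problem.

**Theorem 15.** *Every infinite vacillatorily learnable class $\mathcal A$ has an infinite piece $\mathcal B$ with $\mathcal A\nleqslant_{weak}\mathcal B$. Hence no spectrum of a vacillatorily learnable class has a minimal element, and no such class is symmetric.*

*Proof.* Let $Q(\sigma)$ be the set of conjectures which the learner makes on prefixes of $\sigma$. Then $Q$ converges on every text for a member of $\mathcal A$. Let $h(L)$ be the least sequence, in a fixed recursive numbering, which stabilises $Q$ on $L$, if there is one.

For $L\in\mathcal A$, the value $h(L)$ exists and can be found in the limit from any text [1, 4]. So $\{L\in\mathcal A:h(L)\in E\}$ is a piece whenever $E$ is $K$-recursive. If $L\in\mathcal A$ and $h(L)=\sigma$, then $Q(\sigma)$ contains an index for $L$. Thus at most $|Q(\sigma)|$ members of $\mathcal A$ have the value $\sigma$. Also, $K$ decides the statement $h(W_e)=\sigma$, since it is a finite Boolean combination of $\Sigma^0_1$ statements.

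Fix $L_0\in\mathcal A$. The piece $\{L\in\mathcal A:h(L)\neq h(L_0)\}$ is infinite, so we may assume that some $\Gamma$ embeds $\mathcal A$ into it. Let $T_0$ be a recursive text for $L_0$, put $T_{m+1}=\Gamma(T_m)$, and let $L_m$ be the language listed by $T_m$. These languages are distinct, because $\Gamma$ is an embedding which never produces $L_0$. Hence $m\mapsto h(L_m)$ is $K$-recursive and has infinite range.

Using $K$, define $\sigma_0<\sigma_1<\cdots$ as follows. At step $e$, put $b=\sum_{i<e}|Q(\sigma_i)|$. Look for $m\leq b$ such that the language $\Delta_e[T_m]$ has none of $\sigma_0,\ldots,\sigma_{e-1}$ as its $h$-value. If there is one, call this language $O_e$. Then choose $\sigma_e$ among the values $h(L_m)$, larger than its predecessors and not the $h$-value of any $O_i$ defined so far.

The set $E=\{\sigma_e:e\in\mathbb N\}$ is $K$-recursive, so $\mathcal B=\{L\in\mathcal A:h(L)\in E\}$ is an infinite piece. Suppose that $\Delta_e$ embeds $\mathcal A$ into $\mathcal B$. At step $e$, the languages $\Delta_e[T_0],\ldots,\Delta_e[T_b]$ are $b+1$ distinct members of $\mathcal A$, so $O_e$ is defined. But $h(O_e)\notin E$ by construction, which contradicts $O_e\in\mathcal B$.

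For the last assertion, apply the first to an arbitrary half. An infinite piece of a half is again a half. □

## 5 Conclusion

For BC-learnable classes which split into two halves of least degree, the order of the strictly easier halves and the pairs formed by their splittings can be prescribed freely and independently. The spectra obtained are the same for all three reducibilities. None of them occurs for explanatory or vacillatory learning.

Question 1 is not settled here for classes without such a splitting, and Proposition 13 shows that these obey further laws. The construction is also non-effective. It remains open whether the class in Theorem 9 can be made uniformly r.e. when $(P,\leq,R)$ is recursive.
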